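# The accuracy limit of a full Nesterov–Todd step infeasible interior-point method for nearly monotone symmetric cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheirfam and Mahdavi-Amiri (2016) solve monotone linear complementarity problems over a symmetric cone of rank $r$ to any accuracy, using one full Nesterov–Todd step per iteration. We determine how much of this survives when only $\langle u,Mu\rangle\ge-\eta\|u\|_F^2$ is assumed. We keep their starting assumptions, with primal bound $\rho_p\ge1$. For $r\ge4$, the unchanged algorithm maintains its proximity bound down to accuracy $25\eta\rho_p^2r^3$. On every symmetric cone of large rank, and for all small $\eta>0$, it can lose that bound before reaching accuracy $\eta\rho_p^2r^3/10$, because the central path folds back. In the limit of large rank and narrow neighborhoods, the critical barrier parameter is $\frac14\eta\rho_p^2r^2$, and the constant is sharp. Central points exist down to a barrier parameter of order $\eta\rho_p^2r$. On the orthant, however, approximating one below $\eta\rho_p^2r^{2-\alpha}$ is PPAD-hard for each fixed $0<\alpha<1$.

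**Keywords:** Linear complementarity problem, infeasible interior-point method, symmetric cones, hypomonotone operator, lower bound.

**MSC(2010):** Primary: 90C33; Secondary: 90C51, 90C60.

## 1. Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r\ge4$, with identity $e$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and cone of squares $\mathcal K$. Given a linear map $M$ on $\mathcal J$ and $q\in\mathcal J$, the symmetric cone linear complementarity problem (SCLCP) asks for $x,s\in\mathcal K$ with

$$s=Mx+q,\qquad x\circ s=0. \tag{1.1}$$

We assume that $M$ is *hypomonotone* with constant $\eta\ge0$:

$$\langle u,Mu\rangle\ge-\eta\|u\|_F^2\qquad(u\in\mathcal J). \tag{1.2}$$

The monotone case is $\eta=0$. Linear conic optimization leads to skew-symmetric $M$, and arbitrarily small errors in such data can destroy monotonicity. Errors of operator norm at most $\eta$ preserve (1.2).

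Interior-point methods for monotone SCLCP go back to Faybusovich [4]. Roos introduced a full-step infeasible interior-point method (IIPM) for linear optimization [12] and later removed its centering steps [13]. Kheirfam and Mahdavi-Amiri carried both methods over to monotone SCLCP [8, 9], with $O(r\log(1/\epsilon))$ iterations.

The usual extension beyond monotonicity is the $P_*(\kappa)$ class [10], for which Ma, Végh and Vladu [11] recently improved the dependence on $\kappa$. These matrices have nonnegative diagonal, so the class contains no neighborhood of a skew-symmetric matrix. Hypomonotonicity has been studied for proximal methods [7] and for the extragradient method, which can diverge [1]. It is also well known that homotopy paths can turn back and that IIPMs can fail on nonconvex problems [14]. We know of no earlier result that locates the failure in terms of $\eta$ and $r$.

Let $\mu$ be the barrier parameter, and take the primal bound $\rho_p=1$ for this summary. Our results are as follows. The examples require large $r$ and small $\eta$.

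1. The algorithm of [9] keeps its proximity bound while $\mu\ge22\eta r^2$. For large $r$, smaller parameters allow any constant above $1/4$ in place of $22$ (Theorems 3.5 and 3.6).
2. No constant below $1/4$ is possible in narrow neighborhoods. In any fixed two-sided neighborhood, continuous path following with nonincreasing $\mu$ can be stopped at order $\eta r^2$ (Theorem 4.2).
3. Central points always exist down to order $\eta r$, and this order is exact. On the orthant, it is PPAD-hard to approximate one with $\mu\le\eta r^{2-\alpha}$ (Theorems 4.4 and 4.5).
4. Regularization reaches accuracy $O(\eta\sqrt r)$, which is the best order attainable in polynomial time unless P = NP (Theorem 4.6).

The gap near the path is of order $r\mu$, so following the path loses a factor of order $r^{5/2}$ in attainable accuracy. Our examples use central points with coordinates of order $r$. Gu and Roos [6] showed that such large central points occur in linear optimization. We add a small non-monotone interaction between the large coordinates.

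We use the following standard facts [3]. Write $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. The order induced by $\mathcal K$ is $\preceq$, the positive part of $x$ is $x_+$, and $\|x\|_\infty$ is the largest absolute eigenvalue. On $\mathcal K$ we have $\|x\|_F\le\operatorname{tr}x$, and complementary elements of $\mathcal K$ share a Jordan frame. For $x,y\in\operatorname{int}\mathcal K$, the map $P(y)$ is a self-adjoint automorphism of $\mathcal K$, and

$$P(y^{1/2})^2=P(y),\quad (P(y)x)^{-1}=P(y)^{-1}x^{-1},\quad P(P(y)x)=P(y)P(x)P(y).$$

If $y=\sum\lambda_ic_i$ is a spectral decomposition, then $P(y)$ acts on the Peirce space $\mathcal J_{ij}$ as multiplication by $\lambda_i\lambda_j$. Consequently,

$$0\prec y\preceq y'\quad\Longrightarrow\quad\langle d,P(y)d\rangle\le\langle d,P(y')d\rangle\quad(d\in\mathcal J), \tag{1.3}$$

as one sees by writing $y=P(y'^{1/2})z$ with $0\prec z\preceq e$. For a primitive idempotent $c$, the eigenspaces of $L(c)$ give an orthogonal decomposition $\mathcal J=\mathbb Rc\oplus\mathcal J_{1/2}\oplus\mathcal J_0$. The projection onto $\mathcal J_0$ maps $\mathcal K$ into itself and does not increase the trace there.

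Section 2 describes the method. Section 3 analyzes it under (1.2), and Section 4 gives the matching lower bounds.

## 2. The full-NT step IIPM without monotonicity

As in [9], a pair $x,s\in\mathcal K$ is an *$\epsilon$-solution* if $\langle x,s\rangle\le\epsilon$ and $\|s-Mx-q\|_F\le\epsilon$.

**2.1. The perturbed problem.** We assume that, for given $\rho_p,\rho_d>0$, there are $x^*,s^*\in\mathcal K$ with $x^*\circ s^*=0$ and

$$\|x^*\|_\infty\le\rho_p,\quad \max\{\|s^*\|_\infty,\|\rho_pMe+q\|_F\}\le\rho_d,\quad \|s^*-Mx^*-q\|_F\le\eta\rho_p\sqrt r. \tag{2.1}$$

For $\eta=0$ this is the assumption of [9]. The last inequality allows $(x^*,s^*)$ to solve the problem for a nearby map $M_0$ with $\|M-M_0\|\le\eta$. Our examples will have exact solutions.

Put $x^0=\rho_pe$, $s^0=\rho_de$, $\mu^0=\rho_p\rho_d$ and $r_q^0=s^0-Mx^0-q$. A triple $(x,s,\mu)$ is *strictly feasible* if $x,s\in\operatorname{int}\mathcal K$, $0<\mu\le\mu^0$ and

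$$s-Mx-q=\nu r_q^0,\qquad \nu=\mu/\mu^0. \tag{2.2}$$

It is a *$\mu$-center* if also $x\circ s=\mu e$.

Let $w$ be the Nesterov–Todd (NT) scaling point, so that $P(w)s=x$. Set $y=\sqrt\mu\,w$ and $G=P(y^{1/2})$. The scaled iterate $v$ and the proximity measure are given by

$$x=Gv,\qquad s=\mu G^{-1}v,\qquad \delta=\tfrac12\|v^{-1}-v\|_F.$$

For $R\ge1$, let $\mathcal N(R)$ be the set of strictly feasible triples for which all eigenvalues of $v^2$ lie in $[1/R,R]$. Equivalently,

$$R^{-1}\mu s^{-1}\preceq x\preceq R\mu s^{-1}. \tag{2.3}$$

If $\delta\le\tau$, the triple lies in $\mathcal N(\rho(\tau)^2)$, where $\rho(\tau)=\tau+\sqrt{1+\tau^2}$. We have $\rho(1/16)<1.0645$ and $\rho(1/16)^2<1.134$.

**2.2. An iteration.** For $0\le\theta<1$, a full-NT step solves

$$\bar Md_x-d_s=g,\qquad d_x+d_s=v^{-1}-v, \tag{2.4}$$

where $\bar M=GMG/\mu$ and $g=\theta Gr_q^0/\mu^0$. It then sets

$$x^+=G(v+d_x),\qquad s^+=\mu G^{-1}(v+d_s),\qquad\mu^+=(1-\theta)\mu.$$

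The new triple satisfies (2.2). Eliminating $d_s$ gives

$$(I+\bar M)d_x=v^{-1}-v+g. \tag{2.5}$$

The proof of the next result does not use monotonicity.

**Lemma 2.1** (Corollary 3.3 and Lemma 3.4 of [9]). *If $\omega:=\frac12(\|d_x\|_F^2+\|d_s\|_F^2)<1$, then the new triple is strictly feasible and its proximity satisfies*

$$\delta^+\le\frac{\theta\sqrt r+\omega}{2\sqrt{(1-\theta)(1-\omega)}}.$$

**2.3. The algorithm.** The algorithm starts at $(x^0,s^0,\mu^0)$ and repeats the full-NT step until it has an $\epsilon$-solution. In [9], $\theta=1/(46r)$, and the algorithm is called well-defined when all iterates are strictly feasible with $\delta\le\tau=1/16$.

Divide $x$ by $\rho_p$, divide $s$ and $q$ by $\rho_d$, and multiply $M$ and $\eta$ by $\rho_p/\rho_d$. This preserves the assumptions, the scaled steps and the ratio $\eta\rho_p^2/\mu$. **In the lemmas and proofs below we therefore take $\rho_p=\rho_d=1$ unless stated otherwise**, so that $\mu=\nu$. We write $\chi=\eta/\mu$.

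## 3. Analysis of the algorithm

Monotonicity has two roles in [9]: it bounds $\operatorname{tr}x$, and it bounds the solution of (2.4). We treat them in turn.

**3.1. Upper bound for $\operatorname{tr}x$.** We adapt the usual comparison argument [8, 12]. Put

$$\bar x=\mu e+(1-\mu)x^*,\qquad\bar s=\mu e+(1-\mu)s^*.$$

Working in a common Jordan frame of $x^*$ and $s^*$, we find

$$\mu e\preceq\bar x,\bar s\preceq e,\qquad \bar s\preceq\mu\bar x^{-1},\qquad \bar x\preceq\mu\bar s^{-1},\qquad\langle\bar x,\bar s\rangle\le r\mu. \tag{3.1}$$

**Lemma 3.1.** *Let $0<\mu\le1$, let $x\in\mathcal K$ and $s\in\mathcal J$ satisfy (2.2), and put $T=\max\{r,\operatorname{tr}x\}$. Then*

$$\langle x-\bar x,s-\bar s\rangle\ge-2\eta T^2. \tag{3.2}$$

*If $(x,s,\mu)\in\mathcal N(R)$, then also*

$$\operatorname{tr}x\le(R+1)r+2\chi T^2. \tag{3.3}$$

*Proof.* Let $z=s^*-Mx^*-q$, so $\|z\|_F\le\eta\sqrt r$. Equation (2.2) gives

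$$M(x-\bar x)=s-\bar s+(1-\mu)z. \tag{3.4}$$

Since $r\le T^2/3$, we have $\|x-\bar x\|_F^2\le T^2+r\le\frac43T^2$. Hence

$$\langle x-\bar x,s-\bar s\rangle\ge-\eta\|x-\bar x\|_F^2-\eta\sqrt r\,\|x-\bar x\|_F\ge-2\eta T^2.$$

For (3.3), expand the left side and use $\langle x,s\rangle\le Rr\mu$, $\langle x,\bar s\rangle\ge\mu\operatorname{tr}x$, $\langle\bar x,s\rangle\ge0$ and (3.1). ∎

For $0<\tau\le1/16$, call a strictly feasible triple *$\tau$-regular* if $\delta\le\tau$ and $\operatorname{tr}x\le2.5r$. The starting triple is $\tau$-regular.

**Lemma 3.2.** *At a $\tau$-regular triple, $\operatorname{tr}y\le2.662r$ and $\|g\|_F\le5.33\,\theta r$. Suppose also that $\theta\le1/46$, $\chi\le1/(70r)$, $\|d_x\|_F\le0.37$, and that the new triple is strictly feasible with $\delta^+\le\tau$. Then the new triple is $\tau$-regular.*

*Proof.* From $e\preceq1.0645\,v$ we get $y=Ge\preceq1.0645\,x$. By (2.1), $0\preceq r_q^0\preceq2e$, so $0\preceq g\preceq2\theta y$. This proves the first two bounds.

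Next, $d_x\preceq0.37e\preceq0.4v$, so $\operatorname{tr}x^+\le1.4\operatorname{tr}x\le3.5r$. Applying (3.3) to the new triple gives

$$\operatorname{tr}x^+\le2.134r+2\cdot\frac{46}{45}\cdot\frac{(3.5r)^2}{70r}<2.5r.\qquad∎$$

**3.2. Upper bound for $\|(I+\bar M)^{-1}\|$.** Condition (1.2) becomes

$$\langle d,\bar Md\rangle\ge-\chi\langle d,P(y)d\rangle. \tag{3.5}$$

The estimate $\|P(y)\|\le(\operatorname{tr}y)^2$ already gives the correct order in $r$. For the sharp constant, we show that a near-null vector of $I+\bar M$ must almost satisfy one linear equation. The next lemma converts such an equation into a factor $1/4$.

**Lemma 3.3.** *Let $a,b\in\mathcal K$ with $\operatorname{tr}a+\operatorname{tr}b\le1$, and let $\|d\|_F=1$. Then*

$$\langle d,P(a)d\rangle\le\tfrac14+\xi,\qquad\text{where }\ \xi=|\langle d,a-b\rangle|+\sqrt{2\langle a,b\rangle}.$$

*Proof.* Let $\lambda=\lambda_{\max}(a)$. If $\lambda\le1/2$, then $\|P(a)\|\le1/4$ and we are done. Otherwise put $\sigma=1-\lambda<\lambda$. Write $a=\lambda c+a_0$, with $c$ primitive and $a_0\in\mathcal J_0\cap\mathcal K$. Decompose $d=tc+d_{1/2}+d_0$, and let $b_0$ be the projection of $b$ onto $\mathcal J_0$.

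We have $\|a_0-b_0\|_F\le\operatorname{tr}a_0+\operatorname{tr}b\le\sigma$. Since $b^2\preceq\sigma b$,

$$\|b-b_0\|_F^2\le2\langle b,L(c)b\rangle=2\langle b^2,c\rangle\le2\sigma\langle b,c\rangle\le2\langle a,b\rangle.$$

The identity $\langle d,a-b\rangle=\lambda t+\langle d_0,a_0-b_0\rangle-\langle d,b-b_0\rangle$ now gives

$$\lambda|t|-\sigma\|d_0\|_F\le\xi.$$

The map $P(a)$ preserves the three Peirce spaces, and its norms on them are at most $\lambda^2$, $\lambda\sigma$ and $\sigma^2$. Therefore

$$\langle d,P(a)d\rangle-\lambda\sigma\le(\lambda-\sigma)(\lambda t^2-\sigma\|d_0\|_F^2)\le\frac{\lambda-\sigma}{\lambda}\big(\lambda^2t^2-\sigma^2\|d_0\|_F^2\big)\le\xi.$$

The last step uses $\lambda|t|+\sigma\|d_0\|_F\le1$. Finally, $\lambda\sigma\le1/4$. ∎

**Lemma 3.4.** *There is an absolute constant $C\ge1$ with the following property. At every $\tau$-regular triple with $\chi\le4/r^2$, every $d$ with $\|d\|_F=1$ satisfies*

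$$1\le\frac{\chi r^2}{4}+C\left(\|(I+\bar M)d\|_F+\tau+r^{-1/2}\right).$$

*Proof.* Put $f=(I+\bar M)d$. We may assume $\|f\|_F\le1$. All implied constants below are absolute. Define $a=G\bar s/\mu$ and $b=G^{-1}\bar x$. By (3.1),

$$y\preceq a\preceq b^{-1},\qquad b\preceq a^{-1},\qquad\langle a,b\rangle\le r.$$

*Step 1: the large eigenvalues of $a$ and $b$ have sum at most about $r$.* By (3.2), $\langle v-a,v-b\rangle\ge-O(1)$. Expanding gives $\langle v,a+b\rangle=O(r)$, hence $\operatorname{tr}(a+b)=O(r)$. Since $\|v-e\|_F\le2\tau$,

$$\langle e-a,e-b\rangle=\langle v-a,v-b\rangle-\langle v-e,v+e-a-b\rangle\ge-O(1+\tau r).$$

On the other hand,

$$\langle e-a,e-b\rangle=\langle(e-a)_+,(e-b)_+\rangle-\langle(e-a)_+,(b-e)_+\rangle-\langle(a-e)_+,e-b\rangle.$$

The first term is at most $r$. For the other two, use $(e-a)_+\succeq e-b^{-1}$, $e-b\succeq e-a^{-1}$, and the scalar inequality $(t-1)_+(1-1/t)\ge(t-2)_+$. With $a'=(a-2e)_+$ and $b'=(b-2e)_+$, the right side is at most $r-\operatorname{tr}a'-\operatorname{tr}b'$. Thus

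$$S:=\max\{r,\operatorname{tr}a'+\operatorname{tr}b'\}\le r+O(1+\tau r).$$

*Step 2: a bound on $\langle d,a-b\rangle$.* By (3.5), the symmetric bilinear form

$$B(u,u')=\langle u,\bar Mu'\rangle+\langle u',\bar Mu\rangle+2\chi\langle Gu,Gu'\rangle$$

is positive semidefinite. Let $h=v-b$, so that $Gh=x-\bar x$. The quantities $\|h\|_F$, $\|Gh\|_F$ and $\|G\|=\lambda_{\max}(y)$ are all $O(r)$. By (3.4),

$$\bar Mh=v-a+\bar z,\qquad\|\bar z\|_F\le\chi\sqrt r\,\|G\|=O(r^{-1/2}).$$

Since $\langle h,v-a\rangle\le\|v\|_F^2+r$, we get $B(h,h)=O(r)$. Moreover,

$$0\le\tfrac12B(d,d)=\langle d,f\rangle-1+\chi\langle d,P(y)d\rangle=O(1). \tag{3.6}$$

The Cauchy–Schwarz inequality gives $|B(d,h)|=O(\sqrt r)$. Direct substitution gives

$$B(d,h)=\langle d,v-a+\bar z\rangle+\langle v-b,f-d\rangle+O(1)=-\langle d,a-b\rangle+\langle h,f\rangle+O(1).$$

Hence $|\langle d,a-b\rangle|=O(r\|f\|_F+\sqrt r)$. The same bound holds for $|\langle d,a'-b'\rangle|$, because $\|a-a'\|_F$ and $\|b-b'\|_F$ are at most $2\sqrt r$.

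*Step 3: conclusion.* We have $y\preceq a'+2e$, $P(a'+2e)=P(a')+4L(a')+4I$ and $\langle a',b'\rangle\le r$. Use (1.3), and then apply Lemma 3.3 to $a'/S$ and $b'/S$:

$$
\begin{aligned}
\langle d,P(y)d\rangle&\le\frac{S^2}4+S|\langle d,a'-b'\rangle|+S\sqrt{2r}+O(r)\\
&\le r^2\left(\frac14+O(\|f\|_F+\tau+r^{-1/2})\right).
\end{aligned}
$$

Substituting this in (3.6) proves the lemma. ∎

**3.3. Values for $\theta$ and $\tau$.** We begin with the parameters of [9].

**Theorem 3.5.** *Assume (1.2), (2.1) and $r\ge4$, and let $\theta=1/(46r)$. As long as $\mu\ge22\eta\rho_p^2r^2$, the next step is uniquely defined and produces a strictly feasible iterate with $\delta\le1/16$.*

*If moreover $\rho_p\ge1$, $0<\epsilon\le r\mu^0$ and $\epsilon\ge25\eta\rho_p^2r^3$, the algorithm finds an $\epsilon$-solution within $\lceil46r\log(1.134\,r\mu^0/\epsilon)\rceil$ iterations.*

*Proof.* We show that $\frac1{16}$-regularity is preserved. By Lemma 3.2, $\chi\|P(y)\|\le2.662^2/22<1/3$. Thus (3.5) gives $\langle d,(I+\bar M)d\rangle\ge\frac23\|d\|_F^2$, and (2.5) has a unique solution.

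Let $f=v^{-1}-v+g$. Then $\|g\|_F\le0.116$, $\|f\|_F\le0.241$ and $\|d_x\|_F\le\frac32\|f\|_F<0.37$. Also,

$$\|2d_x-f\|_F^2=\|f\|_F^2+4\|d_x\|_F^2-4\langle d_x,f\rangle\le\|f\|_F^2+\tfrac43\|d_x\|_F^2\le4\|f\|_F^2.$$

So $\|d_x-d_s\|_F=\|2d_x-f+g\|_F\le0.6$, and $\omega\le\frac14(0.125^2+0.6^2)<0.094$. Lemma 2.1 yields strict feasibility and

$$\delta^+\le\frac{1/92+0.094}{2\sqrt{(183/184)\cdot0.906}}<\frac1{16}.$$

Since $\chi\le1/(88r)$, Lemma 3.2 completes the induction.

Now return to the original units. The gap is at most $1.134\,r\mu$. For $\rho_p\ge1$, the residual is at most $\nu(\sqrt r+1)\rho_d\le r\mu$. Hence a step is taken only when $\mu>\epsilon/(1.134r)\ge22\eta\rho_p^2r^2$. The iteration bound follows from $\mu_k=(1-\theta)^k\mu^0$. ∎

**Theorem 3.6.** *For each $\gamma>1/4$ there are $\tau_0>0$ and $r_0$ with the following property. Assume (1.2) and (2.1), and let $r\ge r_0$, $0<\tau\le\tau_0$ and $\theta=\tau/r$. As long as $\mu\ge\gamma\eta\rho_p^2r^2$, the next step is uniquely defined and produces a strictly feasible iterate with $\delta\le\tau$.*

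*Proof.* Put $\Delta=1-1/(4\gamma)$ and $K=2C/\Delta$. Choose $r_0\ge280$ and $\tau_0\le1/(82K^2)$ such that $C(\tau_0+r_0^{-1/2})\le\Delta/2$.

At a $\tau$-regular iterate with $\chi r^2\le1/\gamma$, Lemma 3.4 gives $\|(I+\bar M)^{-1}\|\le K$. The right side of (2.5) has norm at most $8\tau$. Therefore $\|d_x\|_F\le8K\tau<0.37$, $\|d_s\|_F\le10K\tau$ and $\omega\le82K^2\tau^2\le\tau$. Lemma 2.1 gives strict feasibility and

$$\delta^+\le\frac{\tau/2+\tau}{2(1-\tau)}\le\tau.$$

Since $\chi\le4/r^2\le1/(70r)$, the new iterate is $\tau$-regular by Lemma 3.2. ∎

## 4. Lower bounds

**4.1. A family of examples.** Let $\mathcal J$ be any Euclidean Jordan algebra of rank $r\ge16$, and let $0<\eta\le r^{-4}$. Fix a Jordan frame $c_1,\dots,c_r$, and write $x_i=\langle x,c_i\rangle$ for any $x\in\mathcal J$. For $1\le m<r$, put $p=c_{m+1}+\dots+c_r$ and choose:

- $u=\sum_{i\le m}u_ic_i$ with $0<u_i\le1$;
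- $q=\sum_{i<m}q_ic_i$ with $q_i\ge0$ and $\|q\|_F\le1/4$;
- a nonnegative $m\times m$ matrix $D$ whose row and column sums are at most $\eta$.

Writing $Dx=\sum_{i,j\le m}D_{ij}x_jc_i$, define

$$Mx=r^{-2}\big(\langle u,x\rangle p-\langle p,x\rangle u\big)-Dx. \tag{4.1}$$

The first part is skew-symmetric and $\|D\|\le\eta$, so (1.2) holds. The pair $(0,q)$ is an exact solution. Also $\|Me\|_F\le2r^{-1/2}+r^{-3}\le3/4$, so (2.1) holds with $\rho_p=\rho_d=1$.

Equation (2.2) reads $s=M(x-\mu e)+(1-\mu)q+\mu e$. Thus $s$ lies in the span of the frame. With $\Lambda=r^{-2}\langle p,x-\mu e\rangle$, its coordinates are

$$
\begin{aligned}
s_i&=\mu+(1-\mu)q_i-u_i\Lambda-\big(D(x-\mu e)\big)_i &&(i\le m),\\
s_j&=\mu+r^{-2}\langle u,x-\mu e\rangle &&(j>m).
\end{aligned}\tag{4.2}
$$

**Lemma 4.1.** *Let $(x,s,\mu)\in\mathcal N(R)$ with $\mu\le r^{-2}$, and put $U=\langle u,x\rangle$. Then $x_is_i/\mu\in[1/R,R]$ for all $i$, and*

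$$U>\frac{u_m(r-m-2)}R-1,\qquad (Dx)_m<\Big(1+\frac2r\Big)\mu.$$

*Proof.* For the first claim, pair (2.3) with $c_i$. For $j>m$, (4.2) gives $s_j\le r^{-2}(1+U)$, so $x_j\ge\mu r^2/(R(1+U))$. Hence

$$\frac\Lambda\mu\ge\frac{r-m}{R(1+U)}-\frac1r.$$

Since $s_m>0$ and $q_m=0$, we also have $u_m\Lambda+(Dx)_m<(1+\eta)\mu$. Together these give

$$\frac{u_m(r-m)}{R(1+U)}+\frac{(Dx)_m}\mu<1+\frac2r.$$

Both terms are nonnegative, and $(r-m)/(1+2/r)\ge r-m-2$. ∎

**4.2. Lower bound for $\mu$.** A *descending curve* in $\mathcal N(R)$ is a continuous curve in $\mathcal N(R)$ that starts at $(x^0,s^0,\mu^0)$ and along which $\mu$ never increases. Define

$$\phi_R(t)=\frac R{1-t}-\frac1{R(1+t)},\qquad\gamma_R=\sup_{0<t<1}\frac t{2R^2\phi_R(t)}.$$

The quotient is continuous and decreasing in $R$, and equals $(1-t^2)/4$ at $R=1$. Hence $0<\gamma_R\le\gamma_1=1/4$, and $\gamma_R\to1/4$ as $R\downarrow1$. Taking $t=1/3$ shows that $\gamma_{8/7}>0.12$.

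**Theorem 4.2.** *Let $R\ge1$ and $0<\gamma<\gamma_R$. There is $r_1=r_1(R,\gamma)$ with the following property. Take any symmetric cone of rank $r\ge r_1$, any $\rho_p,\rho_d>0$ and any $0<\eta\le\rho_d/(\rho_pr^4)$. Then there is an instance such that:*

1. *$M$ is within operator distance $\eta$ of a skew-symmetric map, and an exact solution satisfies (2.1);*
2. *every descending curve in $\mathcal N(R)$ satisfies $\mu>\gamma\eta\rho_p^2r^2$ throughout.*

*Proof.* Fix $t_0\in(0,1)$ with

$$t_0/R^2>2\gamma\phi_R(t_0). \tag{4.3}$$

Asymptotic notation refers to $r\to\infty$ with $R,\gamma,t_0$ fixed, uniformly in $\eta\le r^{-4}$. Put

$$\sigma=r^{-1/3},\qquad\bar\mu=\frac{\gamma\eta r^2}{1-\sigma},\qquad\mu_\pm=(1\pm\sigma)\bar\mu.$$

Then $\mu_-=\gamma\eta r^2$, and $\mu_+\le r^{-2}$ for large $r$. In (4.1) take $m=2$ and

$$u_1=1,\qquad u_2=\frac1{1+\sigma},\qquad D=\eta\operatorname{diag}(u_1^2,u_2^2),\qquad q_1=\frac{\sigma_0\bar\mu}{1-\bar\mu},$$

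where $\sigma_0=\sigma-\eta(1-u_2)\in[\sigma/2,\sigma]$.

For a point of $\mathcal N(R)$, let $k_i=x_is_i/\mu$ and $t=(u_1x_1-u_2x_2)/U\in(-1,1)$. Computing $s_1/u_1-s_2/u_2$ from (4.2) eliminates $\Lambda$ and gives

$$\frac{2\mu}U\left(\frac{k_1}{1+t}-\frac{k_2}{1-t}\right)+\eta Ut=\frac{\sigma_0(\bar\mu-\mu)}{1-\bar\mu}. \tag{4.4}$$

Suppose that a descending curve reaches $\mu_-$, and stop it there. Along the curve, $\chi\le1/(\gamma r^2)$. By (3.3), the value $\operatorname{tr}x=(R+2)r$ would force $r\le2(R+2)^2/\gamma$, which is false for large $r$. Since $\operatorname{tr}x^0=r$, continuity gives $U\le\operatorname{tr}x<(R+2)r$ along the whole curve.

Consider the final arc, on which $\mu_-\le\mu\le\mu_+$. There $\mu=(1+o(1))\gamma\eta r^2$. Lemma 4.1 gives $k_i\in[1/R,R]$ and $U\ge(1-o(1))r/R$.

*The arc starts with $t>t_0$ and ends with $t<-t_0$.* If $t\le t_0$, the left side of (4.4) is at least

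$$-\frac{2\mu R}{U(1-t_0)}-\eta U\ge-O(\eta r).$$

At $\mu=\mu_+$, the right side is at most $-\sigma^2\bar\mu/2\le-\gamma\eta r^{4/3}/2$. So $t>t_0$ there when $r$ is large. Similarly, $t\ge-t_0$ makes the left side at most $O(\eta r)$, whereas at $\mu=\mu_-$ the right side is at least $\gamma\eta r^{4/3}/2$. So $t<-t_0$ at the end of the arc.

*The arc must therefore increase $\mu$.* By continuity, it passes through $t=t_0$ and later through $t=-t_0$. At $t=t_0$, the left side of (4.4) is at least

$$U^{-1}\big(\eta U^2t_0-2\mu\phi_R(t_0)\big),$$

which is positive for large $r$ by (4.3). Thus $\mu<\bar\mu$ at that point. At $t=-t_0$, the left side is at most the negative of the same expression, so $\mu>\bar\mu$. This contradicts the assumption that $\mu$ never increases. ∎

The next result transfers the obstruction to discrete iterations. It allows adaptive updates and any number of centering steps, which correspond to $\theta_k=0$.

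**Corollary 4.3.** *On the instance of Theorem 4.2, take full-NT steps from $(x^0,s^0,\mu^0)$ with arbitrary parameters $\theta_k\in[0,1-1/R]$. As long as all iterates lie in $\mathcal N(R)$, they satisfy $\mu>\gamma\eta\rho_p^2r^2$. In particular:*

1. *For large $r$ and $0<\eta\le\rho_d/(\rho_pr^4)$, there is an instance on which the algorithm of [9] cannot reach an $\epsilon$-solution with $\epsilon\le\eta\rho_p^2r^3/10$ while keeping strict feasibility and $\delta\le1/16$.*
2. *Theorem 3.6 is false for every $0<\gamma<1/4$.*

*Proof.* Suppose $x$ and $s$ lie in the span of the frame. Then $G$ preserves this span, and $s^+$ lies in it by (4.2). The second equation of (2.4) shows that $x^+$ does too. By induction, all iterates lie in the span.

Join two consecutive triples by a segment with parameter $\ell\in[0,1]$. The segment is strictly feasible, and (2.4) gives

$$
\begin{aligned}
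x_i(\ell)s_i(\ell)&=(1-\ell)\,x_is_i+\ell(1-\ell)\,\mu+\ell^2x_i^+s_i^+,\\
\mu(\ell)&=(1-\ell)\,\mu+\ell(1-\ell)\,\mu^++\ell^2\mu^+.
\end{aligned}
$$

The three ratios $x_is_i/\mu$, $\mu/\mu^+$ and $x_i^+s_i^+/\mu^+$ lie in $[1/R,R]$. So the segment lies in $\mathcal N(R)$, and the segments form a descending curve. Theorem 4.2 applies.

For part 1, take $R=8/7$ and $\gamma=0.12$. The gap is then at least $r\mu/R>0.105\,\eta\rho_p^2r^3$. For part 2, choose $R>1$ with $\gamma_R>\gamma$, and take $\tau$ so small that $\rho(\tau)^2\le R$ and $\tau\le1-1/R$. ∎

These statements concern two-sided neighborhoods of fixed width. They make no claim about neighborhoods that bound the eigenvalues of $v$ only from below.

**4.3. Existence of centers.** Centers continue to exist well below the level at which the path can fold.

**Theorem 4.4.** *Under (1.2) and (2.1), a $\mu$-center exists whenever $16\eta\rho_p^2r<\mu\le\mu^0$.*

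*Conversely, fix $R\ge1$. For every symmetric cone of sufficiently large rank and every $0<\eta\le\rho_d/(\rho_pr^4)$, some instance satisfying (1.2) and (2.1) has no point of $\mathcal N(R)$ with $\mu\le\eta\rho_p^2r/(2R)$.*

*Proof.* Let $X=\{x\in\mathcal K:\operatorname{tr}x\le4r\}$. Map $x\in X$ to the minimizer over $x'\in X\cap\operatorname{int}\mathcal K$ of

$$\langle Mx+q+\mu r_q^0,x'\rangle-\mu\log\det x'.$$

The barrier is strongly convex on this bounded set, so the map is well defined and continuous. By Brouwer's theorem it has a fixed point $x\in\operatorname{int}\mathcal K$. The optimality conditions give

$$s:=Mx+q+\mu r_q^0=\mu x^{-1}-\lambda e,\qquad\lambda\ge0,\qquad\lambda(4r-\operatorname{tr}x)=0.$$

If $\lambda>0$, then $\operatorname{tr}x=4r\ge\operatorname{tr}\bar x$, and (3.1) gives

$$\langle x-\bar x,s-\bar s\rangle\le r\mu-\langle x,\bar s\rangle+\langle\bar x,\bar s\rangle\le-2r\mu.$$

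By (3.2), this forces $\mu\le16\eta r$. Hence $\lambda=0$ when $\mu>16\eta r$, and we have a center.

For the converse, take $m=1$, $u_1=1$, $D=\eta$ and $q=0$ in (4.1). For any point of $\mathcal N(R)$ with $\mu\le r^{-2}$, Lemma 4.1 gives

$$(1+2/r)\mu>\eta U>\eta\big((r-3)/R-1\big).$$

For large $r$, this implies $\mu>\eta r/(2R)$. ∎

**4.4. Complexity.** One might try to pass a fold by jumping to another branch of centers. We show that this is computationally hard in general.

We use a theorem of Chen, Deng and Teng [2]. For some constant $c_0>0$, the following problem is PPAD-hard: given an $n\times n$ bimatrix game with rational payoffs in $[0,1]$, find mixed strategies from which neither player can gain more than $n^{-c_0}$ by deviating.

**Theorem 4.5.** *Fix $R>1$ and $0<\alpha<1$. Consider rational inputs $(M,q,\eta)$ on $\mathcal K=\mathbb R^r_+$ with $r^{1-\alpha}>16$ and $0<\eta\le r^{-4}$, satisfying (1.2) and (2.1) with $\rho_p=\rho_d=1$. Every such input has a rational point in $\mathcal N(R)$ with $\mu\le\eta r^{2-\alpha}$. Finding one is PPAD-hard.*

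*Proof.* Choose a rational $\mu\in(16\eta r,\eta r^{2-\alpha}]$. Theorem 4.4 provides a center. Since $R>1$, a nearby rational $x$, with $s$ defined by (2.2), gives a point of $\mathcal N(R)$.

Given a game, replace each payoff $b$ by $(1+b)/2$, obtaining matrices $B_1,B_2$ with entries in $[1/2,1]$. Form the standard symmetrization

$$A=\begin{pmatrix}0&B_1\\B_2^T&0\end{pmatrix},\qquad m=2n.$$

In (4.1) take $\eta=r^{-4}$, $u_i=1$, $q=0$ and $D=\eta A/m$. Choose $r$, polynomially bounded in $n$, such that $r^{1-\alpha}>16$ and

$$\frac{r-m-2}R-1\ge\frac r{2R},\qquad\zeta:=4m^2R^3r^{-\alpha}+\frac{2mR}r\le\frac{n^{-c_0}}{32}.$$

Let $(x,s,\mu)\in\mathcal N(R)$ with $\mu\le\eta r^{2-\alpha}$. Lemma 4.1 gives $U\ge r/(2R)$. For $i,j\le m$, (4.2) and $s_j>0$ give $(Dx)_j-(Dx)_i\le s_i+\eta\mu$. Multiplying by $x_i$ and summing yields

$$\sum_{i\le m}x_i\Big(\max_{j\le m}(Dx)_j-(Dx)_i\Big)\le mR\mu+\eta\mu U.$$

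Put $\pi=(x_1,\dots,x_m)/U$ and $\lambda=\max_j(A\pi)_j$. Dividing by $\eta U^2/m$ gives

$$\sum_{i\le m}\pi_i\big(\lambda-(A\pi)_i\big)\le\zeta. \tag{4.5}$$

Let $p_1,p_2$ be the masses of the two halves of $\pi$. We have $\lambda\ge1/4$ and $\pi^TA\pi\le2p_1p_2$, so (4.5) implies $p_1p_2\ge1/16$.

Normalize the two halves to mixed strategies. If a player can gain $\beta$ by deviating in the original game, that player's half of (4.5) is at least $p_1p_2\beta/2$. All terms of (4.5) are nonnegative, so $\beta\le32\zeta\le n^{-c_0}$. ∎

We finally compare the accuracy $\eta r^3$ with what can be achieved away from the path. The upper bound uses classical Tikhonov regularization. The lower bound uses the following form of the PCP theorem [5]. Consider formulas with three literals per clause in which each variable occurs in five clauses. For some $\beta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\beta_0$ of the clauses.

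**Theorem 4.6.** *Assume (1.2) and (2.1), with $\eta>0$ and $\rho_p\ge1$. Put*

$$\rho_p'=4\sqrt r\rho_p,\qquad\rho_d'=\|q\|_F+(\|M\|+2\eta)\sqrt r\rho_p'.$$

*Applied to $(M+2\eta I,q)$ with these bounds, the algorithm of [9] finds a $10\eta\rho_p\sqrt r$-solution of (1.1) within $\lceil46r\log(2.3\,r\rho_p'\rho_d'/\eta)\rceil$ iterations.*

*Conversely, there is an absolute constant $c_1>0$ such that, unless P = NP, no polynomial-time algorithm finds a $c_1\eta\sqrt r$-solution for all rational inputs on the orthant that satisfy (1.2) and (2.1) with $\eta>0$ and $\rho_p=1$.*

*Proof.* We work in the original units. The regularized problem is strongly monotone, so it has a solution $(\hat x,\hat s)$. With $h=\hat x-x^*$ and $z=s^*-Mx^*-q$,

$$0\ge\langle h,\hat s-s^*\rangle\ge\eta\|h\|_F^2+\langle h,2\eta x^*-z\rangle.$$

Thus $\|h\|_F\le3\sqrt r\rho_p$ and $\|\hat x\|_F\le\rho_p'$. The regularized problem therefore satisfies (2.1) with bounds $\rho_p',\rho_d'$ and hypomonotonicity constant zero.

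By Theorem 3.5, the algorithm finds an $\eta/2$-solution $(x,s)$ of that problem within the stated number of iterations. For $t=\|x-\hat x\|_F$,

$$\eta t^2-\eta t/2\le\langle x-\hat x,s-\hat s\rangle\le\eta/2,$$

so $t\le1$. The residual in (1.1) is at most $\eta/2+2\eta(\rho_p'+1)\le10\eta\rho_p\sqrt r$.

For the converse, take a formula with $n$ variables and $5n/3$ clauses, and let $r=8n/3$. Let the coordinate of $Mx+q$ for variable $i$ be $1-x_i$. Let the coordinate for a clause be the sum of its literals minus $1$, where a literal is $x_i$ or $1-x_i$. The absolute row and column sums of $M$ are at most $3$ and $6$, so (1.2) holds with $\eta=5$. A satisfying assignment, extended by zeros, is an exact solution for which (2.1) holds with $\rho_p=1$ and $\rho_d=2r$.

Given an $\epsilon$-solution, call an index $i$ *bad* if its residual exceeds $0.1$ in absolute value or if $x_is_i>0.01$. At most $100(\epsilon^2+\epsilon)$ indices are bad. Every other variable lies within $0.2$ of $0$ or $1$. Round these variables accordingly, and set the bad ones arbitrarily.

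If a clause and its variables are not bad, its literals sum to at least $0.9$ before rounding. Three literals that round to false would sum to at most $0.6$, so the clause is satisfied. Hence at most $500(\epsilon^2+\epsilon)$ clauses are violated. For $\epsilon=5c_1\sqrt r$ and small enough $c_1$, this is less than $\beta_0\cdot5r/8$. Running the supposed algorithm for its polynomial time bound and checking the rounded assignment would therefore decide the NP-hard problem above. ∎
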